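# A short proof of uniformly valid inference under convex shape restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freyberger and Reeves (2018) construct tests for a parameter of possibly growing dimension that lies in a closed convex set. They assume that the restricted estimator is approximately a weighted projection of a nearly Gaussian estimator, that the covariance and weight matrices obey eigenvalue bounds and are estimated fast enough, and that the test statistic is Lipschitz. Their main theorem gives uniform asymptotic size control when a vanishing term is added to the critical value. Under an additional anti-concentration condition, it gives exact asymptotic size without that term. We provide a short, self-contained proof of both statements. A single inequality for projections handles the observed statistic and the simulated critical value alike. The proof also works under a weaker rate condition on the estimated weight matrix.

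**Keywords:** Shape restrictions, uniform inference, convex projections, coupling.

## 1 Introduction

Economic models often imply that a function is monotone or concave, and a natural way to use this information is to project an unrestricted estimator onto the admissible set. The distribution of the result depends on how close the true parameter is to the boundary of that set. Freyberger and Reeves (2018), henceforth FR, deal with this dependence by test inversion. A null hypothesis fixes the position of the parameter, so critical values can be simulated by projecting Gaussian draws. Their Theorem 1 justifies the procedure under high level conditions, and their results for kernel, series, and instrumental variables estimators rest on it.

The theorem does not follow from the continuous mapping theorem. The dimension may grow, the local parameter space need not converge, and the smallest eigenvalue of the weight matrix may tend to zero. Moreover, the estimated matrices may depend on the estimator in an arbitrary way.

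In this paper we give a short proof of the full theorem under FR's assumptions. The first order conditions of two projections yield one bound for a simultaneous change in the projected point and in the weight matrix. It implies that any vector sufficiently close to a Gaussian vector with the true covariance produces a statistic close to the infeasible Gaussian one. The estimation error is such a vector by assumption, and the simulated draw is such a vector once it is written in a suitable form. A comparison of quantiles then gives both conclusions at once.

Since the bound is linear in the error of the weight matrix, it also relaxes one assumption. Let $K_n$ be the dimension and $\varepsilon_n\to0$ the approximation tolerance. If the eigenvalues of the covariance and weight matrices are bounded and bounded away from zero, this error only has to be $o_p(\varepsilon_n/\sqrt{K_n})$, while FR require $o_p(\varepsilon_n^2/K_n)$.

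The closest earlier work is the proof in Appendices B and C of FR, which is the only proof of the theorem that we know of. We keep its plan of comparing the observed and simulated statistics with an infeasible one, and Section 3.2 describes which steps disappear. Our tools are classical. Adding two variational inequalities is a standard device (see Lions and Stampacchia 1967), and Daniel (1973) shows that the solution of a positive definite quadratic program is Lipschitz in the coefficients of the criterion. Lemma 1 below is a version of that result. The quantile comparison appears in FR and, in general form, in Chernozhukov, Lee, and Rosen (2013, Lemma 11). Our contribution is the way these tools are combined, and we prove each of them where it is used.

Several other papers treat related problems. Geyer (1994) and Andrews (1999) obtain projected Gaussian limits for constrained estimators in fixed dimension. Fang and Seo (2021) test membership in a convex cone using a known inner product. They start from one coupling for the estimator and one for the bootstrap, as we do in Step 2 of the proof. Fry (2026) obtains uniform size control for different tests of a fixed dimensional parameter by passing to subsequences. Freyberger and Kappenberg (2026) study the choice of the weight matrix in terms of estimation risk.

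**Outline:** Section 2 shows the main idea in two dimensions. Section 3 states the assumptions and the theorem, and Section 4 concludes. The complete proof is in Appendices A and B.

**Notation:** We write $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x'Ax}$ for a weighted norm, and $\|A\|_S$ for the spectral norm. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$, and matrix square roots are symmetric and positive semi-definite. The $\tau$ quantile of a distribution function $F$ is $\inf\{t:F(t)\ge\tau\}$. All statements involving $o$, $o_p$, $O_p$, or "with probability approaching 1" are uniform over a class of distributions $\mathcal P$. For example, $X_n=o_p(\varepsilon_n)$ means that $\sup_{P\in\mathcal P}P(|X_n|\ge\delta\varepsilon_n)\to0$ for each $\delta>0$.

## 2 Illustrative example

Consider projecting a point $z\in\mathbb R^2$ with $z_1>z_2$ onto $\{\lambda:\lambda_1\le\lambda_2\}$. Suppose that the intended weight matrix is the identity, but that we use $\operatorname{diag}(1+\rho,1-\rho)$ for a small $\rho>0$. The projection is $(m_\rho,m_\rho)'$, where $m_\rho$ minimizes

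$$(1+\rho)(m-z_1)^2+(1-\rho)(m-z_2)^2 .$$

One way to bound $m_\rho-m_0$ is to compare values of the criterion. The error in the weights changes these values by $O(\rho)$, and the criterion is quadratic around its minimum, so $|m_\rho-m_0|=O(\sqrt\rho)$. This is the route taken by FR.

Alternatively, the first order conditions are

$$(1+\rho)(m_\rho-z_1)+(1-\rho)(m_\rho-z_2)=0\qquad\text{and}\qquad (m_0-z_1)+(m_0-z_2)=0 .$$

Subtracting them gives $m_\rho-m_0=\rho(z_1-z_2)/2$. This calculation is shorter and sharper, and it works equally well if the two problems have different values of $z$. For a general convex set the first order conditions are inequalities, but their signs allow us to combine them in the same way. We therefore never need to know which constraints bind.

## 3 General setup

The parameter $\theta_0$ belongs to a set $\Theta_R\subseteq\mathbb R^{K_n}$. We have an unrestricted estimator $\hat\theta_{ur}$, a restricted estimator $\hat\theta_r$, and a scaling sequence $\kappa_n\to\infty$. We also have symmetric positive semi-definite estimators $\hat\Sigma$ and $\hat\Omega$ of a covariance matrix $\Sigma$ and a weight matrix $\Omega$. Define the local parameter space and the projection onto it by

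$$\Lambda=\{\kappa_n(\theta-\theta_0):\theta\in\Theta_R\}\qquad\text{and}\qquad \Pi_Ax=\underset{\lambda\in\Lambda}{\arg\min}\ \|\lambda-x\|_A^2 .$$

Fix $\alpha\in(0,1)$ and a real valued function $T$. When the true value $\theta_0$ is tested, the statistic is

$$T_n=T(\kappa_n(\hat\theta_r-\theta_0),\hat\Sigma).$$

With $Z\sim N(0,I_{K_n})$ independent of $(\hat\Sigma,\hat\Omega)$, the critical value is

$$\hat c_n=\inf\left\{t:\ P\left(T(\Pi_{\hat\Omega}(\hat\Sigma^{1/2}Z),\hat\Sigma)\le t\ \middle|\ \hat\Sigma,\hat\Omega\right)\ge1-\alpha\right\}.$$

FR denote it by $c_{1-\alpha,n}(\theta_0,\hat\Sigma,\hat\Omega)$. Their confidence set contains $\theta_0$ exactly when $T_n\le\hat c_n$. If $\hat\Sigma$ or $\hat\Omega$ is singular, these objects may be defined in any measurable way, since that event will have vanishing probability.

Finally, let $F$ be the distribution function of the infeasible statistic $T(\Pi_\Omega Y,\Sigma)$ with $Y\sim N(0,\Sigma)$. Let $q(\tau)$ be its $\tau$ quantile, which is $c_{\tau,n}(\theta_0,\Sigma,\Omega)$ in FR.

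### 3.1 Assumptions and main result

Fix positive numbers $\varepsilon_n\to0$. The following assumptions are those of FR, with the same numbering. The nonrandom objects $\theta_0$, $\Sigma$, $\Omega$, and $F$ may vary with $n$ and $P$, while the constants may not.

**Assumption 1.** The remainder $R_n=\kappa_n(\hat\theta_r-\theta_0)-\Pi_{\hat\Omega}\big(\kappa_n(\hat\theta_{ur}-\theta_0)\big)$ satisfies $\|R_n\|=o_p(\varepsilon_n)$.

**Assumption 2.** The matrices $\Sigma$ and $\Omega$ are symmetric and positive definite, and for some $Z_n\sim N(0,\Sigma)$,

$$\lambda_{\min}(\Omega)^{-1/2}\|\kappa_n(\hat\theta_{ur}-\theta_0)-Z_n\|=o_p(\varepsilon_n).$$

**Assumption 3.** Both $\lambda_{\min}(\Sigma)$ and $\lambda_{\max}(\Omega)$ lie in $[1/C_\lambda,C_\lambda]$ for a constant $C_\lambda\ge 1$. Furthermore,

$$\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Omega)}\|\hat\Sigma-\Sigma\|_S^2=o_p(\varepsilon_n^2/K_n)\qquad\text{and}\qquad\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Omega)^2}\|\hat\Omega-\Omega\|_S=o_p(\varepsilon_n^2/K_n).$$

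**Assumption 4.** $\Theta_R$ is a closed convex set containing $\theta_0$.

**Assumption 5.** For each $B>0$ there is a constant $C$ such that

$$|T(z_1,\Sigma_1)-T(z_2,\Sigma_1)|\le C\|z_1-z_2\|\quad\text{and}\quad|T(z_1,\Sigma_1)-T(z_1,\Sigma_2)|\le C\|z_1\|\,\|\Sigma_1-\Sigma_2\|_S$$

for all $z_1,z_2\in\mathbb R^{K_n}$ and all symmetric $\Sigma_1,\Sigma_2$ whose smallest eigenvalues lie in $[1/B,B]$.

**Assumption 6.** For some $\delta\in(0,\alpha)$, every $\beta\in[\alpha-\delta,\alpha+\delta]$, and both choices of sign,

$$F\big(q(1-\beta)\pm\varepsilon_n\big)=1-\beta+o(1).$$

These assumptions allow $K_n\to\infty$, $\lambda_{\max}(\Sigma)\to\infty$, and $\lambda_{\min}(\Omega)\to0$, as in ill-posed inverse problems. Assumptions 1–5 also allow $F$ to have atoms.

**Theorem 1.** *Under Assumptions 1–5,*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P(T_n\le\hat c_n+\varepsilon_n)\ge1-\alpha .$$

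*Under Assumptions 1–6,*

$$\sup_{P\in\mathcal P}\big|P(T_n\le\hat c_n)-(1-\alpha)\big|\to0 .$$

*Both conclusions remain true if the two rate conditions in Assumption 3 are replaced by the weaker condition*

$$\sqrt{\frac{K_n\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Omega)}}\left(\|\hat\Sigma-\Sigma\|_S+\frac{\|\hat\Omega-\Omega\|_S}{\lambda_{\min}(\Omega)}\right)=o_p(\varepsilon_n).\tag{1}$$

The first two statements are Theorem 1 of FR. The last one needs no separate argument, because the proof uses the rates in Assumption 3 only through (1).

### 3.2 Relation to the original proof

The savings come from three places.

First, FR change the projected point and the weight matrix separately. They use nonexpansiveness for the point. For the weight matrix they compare criterion values in both norms and evaluate the criterion at a convex combination of the two minimizers. Lemma 1 replaces all of these steps.

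Second, FR prove a perturbation bound for matrix square roots in order to compare $\hat\Sigma^{1/2}Z$ with $\Sigma^{1/2}Z$. However, the critical value depends only on the conditional law of the simulated vector, so we may choose any factorization of $\hat\Sigma$. With our choice, the scalar inequality $|\sqrt m-1|\le|m-1|$ suffices.

Third, FR analyze the simulated statistic through a second chain of estimates, which holds uniformly over an explicit set of matrices and involves further constants. We apply the same unconditional statement to both statistics. Conditioning enters the error bounds only at the end, through one use of Markov's inequality.

## 4 Conclusion

The main theorem of FR follows from the first order conditions for a convex projection, an explicit Gaussian coupling, and Markov's inequality. This argument also lowers the accuracy required of the estimated weight matrix. Whether that improves the primitive conditions in a particular model depends on the Gaussian approximation in Assumption 2, which we have left unchanged.

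## A A useful lemma

**Lemma 1.** *Let $\Lambda$ be closed and convex with $0\in\Lambda$. Let $\Omega$ be symmetric and positive definite, and let $A$ be symmetric with $\rho=\|A-\Omega\|_S/\lambda_{\min}(\Omega)\le1/2$. Then $A$ is positive definite, and for all $x$ and $y$,*

$$\|\Pi_\Omega y\|_\Omega\le\|y\|_\Omega\qquad\text{and}\qquad\|\Pi_Ax-\Pi_\Omega y\|_\Omega\le3\|x-y\|_\Omega+2\rho\|y\|_\Omega .$$

*Proof.* For all $z$ and $w$,

$$|z'(A-\Omega)w|\le\|A-\Omega\|_S\|z\|\|w\|\le\rho\|z\|_\Omega\|w\|_\Omega,\tag{2}$$

so $A$ is positive definite. Put $u=\Pi_Ax$, $v=\Pi_\Omega y$, and $d=u-v$. Moving from a minimizer toward any $\lambda\in\Lambda$ cannot lower the criterion, which gives the first order conditions

$$(u-\lambda)'A(u-x)\le0\qquad\text{and}\qquad(\lambda-v)'\Omega(y-v)\le0 .$$

With $\lambda=0$, the second condition reads $v'\Omega(y-v)\ge0$. Hence $\|v\|_\Omega^2+\|y-v\|_\Omega^2\le\|y\|_\Omega^2$, which proves the first bound.

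Now take $\lambda=v$ in the first condition and $\lambda=u$ in the second. Since $d=(u-x)+(x-y)+(y-v)$,

$$d'Ad\le d'A(x-y)+d'(A-\Omega)(y-v).$$

By (2) and $\|y-v\|_\Omega\le\|y\|_\Omega$,

$$(1-\rho)\|d\|_\Omega^2\le\|d\|_\Omega\big((1+\rho)\|x-y\|_\Omega+\rho\|y\|_\Omega\big).$$

The second bound follows because $\rho\le1/2$. □

## B Proof of Theorem 1

Write

$$\omega=\lambda_{\min}(\Omega),\qquad s=\|\hat\Sigma-\Sigma\|_S,\qquad\rho=\|\hat\Omega-\Omega\|_S/\omega,\qquad a=\sqrt{K_n\lambda_{\max}(\Sigma)/\omega}.$$

The eigenvalue bounds give $a\ge1/C_\lambda$. The rates in Assumption 3 say that $as=o_p(\varepsilon_n)$ and $a^2\rho=o_p(\varepsilon_n^2)$. Since $a\rho\le C_\lambda a^2\rho$, they imply $a(s+\rho)=o_p(\varepsilon_n)$, which is (1).

By (1), we have $s\le1/(2C_\lambda)$ and $\rho\le1/2$ with probability approaching 1. We may assume that these two bounds always hold. Indeed, resetting $(\hat\Sigma,\hat\Omega)$ to $(\Sigma,\Omega)$ when they fail preserves every $o_p$ statement and changes the probabilities in the theorem by $o(1)$. Lemma 1 then applies with $A=\hat\Omega$, by Assumption 4. Since $|\lambda_{\min}(\hat\Sigma)-\lambda_{\min}(\Sigma)|\le s$, Assumption 5 applies to $\hat\Sigma$ and $\Sigma$ with $B=2C_\lambda$.

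**Step 1: One approximation.** Let $X$, $Y$, and $R$ be random vectors such that

$$Y\sim N(0,\Sigma),\qquad\omega^{-1/2}\|X-Y\|=o_p(\varepsilon_n),\qquad\|R\|=o_p(\varepsilon_n).$$

They may depend on $(\hat\Sigma,\hat\Omega)$ in any way. Assumption 5, Lemma 1, and $\omega\|z\|^2\le\|z\|_\Omega^2\le C_\lambda\|z\|^2$ yield

$$\begin{aligned}
\big|T(\Pi_{\hat\Omega}X+R,\hat\Sigma)-T(\Pi_\Omega Y,\Sigma)\big|
&\le C\big(\|R\|+\|\Pi_{\hat\Omega}X-\Pi_\Omega Y\|+s\|\Pi_\Omega Y\|\big)\\
&\le C\|R\|+C\sqrt{C_\lambda/\omega}\,\big(3\|X-Y\|+(2\rho+s)\|Y\|\big)\\
&=o_p(\varepsilon_n).
\end{aligned}\tag{3}$$

The last line uses (1) and $\omega^{-1/2}\|Y\|=a\,O_p(1)$, which holds because $E\|Y\|^2=\operatorname{tr}\Sigma\le\omega a^2$.

**Step 2: Two substitutions.** By Assumptions 1 and 2, we can take $X=\kappa_n(\hat\theta_{ur}-\theta_0)$, $Y=Z_n$, and $R=R_n$ in (3). Hence

$$T_n-W_n=o_p(\varepsilon_n),\qquad\text{where }W_n=T(\Pi_\Omega Z_n,\Sigma)\sim F.\tag{4}$$

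For the critical value, let $M=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ and take

$$X=\Sigma^{1/2}M^{1/2}Z,\qquad Y=\Sigma^{1/2}Z,\qquad R=0 .$$

Given $(\hat\Sigma,\hat\Omega)$, we have $X\sim N(0,\hat\Sigma)$ and $Y\sim N(0,\Sigma)$. Applying $|\sqrt m-1|\le|m-1|$ to the eigenvalues of $M$ gives $\|M^{1/2}-I\|_S\le\|M-I\|_S\le C_\lambda s$. Since $E\|Z\|^2=K_n$,

$$\omega^{-1/2}\|X-Y\|\le C_\lambda\,as\,\|Z\|/\sqrt{K_n}=o_p(\varepsilon_n).$$

Thus (3) applies again and gives

$$T_n^*-W_n^*=o_p(\varepsilon_n),\qquad\text{where }T_n^*=T(\Pi_{\hat\Omega}X,\hat\Sigma)\text{ and }W_n^*=T(\Pi_\Omega Y,\Sigma).\tag{5}$$

Given $(\hat\Sigma,\hat\Omega)$, the variable $W_n^*$ has distribution function $F$, and $T_n^*$ has a distribution function $\hat F$ whose $1-\alpha$ quantile is $\hat c_n$.

**Step 3: Quantiles.** Fix $0<\eta<\min\{\alpha,1-\alpha\}$ and put $q_\pm=q(1-\alpha\pm\eta)$. By (5), the random variable $P(|T_n^*-W_n^*|>\varepsilon_n/2\mid\hat\Sigma,\hat\Omega)$ has mean $o(1)$. By Markov's inequality, it is at most $\eta$ with probability approaching 1. On that event,

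$$\hat F(q_++\varepsilon_n/2)\ge F(q_+)-\eta\ge1-\alpha\qquad\text{and}\qquad F(\hat c_n+\varepsilon_n/2)\ge\hat F(\hat c_n)-\eta\ge1-\alpha-\eta,$$

and therefore

$$q_--\varepsilon_n/2\le\hat c_n\le q_++\varepsilon_n/2 .$$

By (4), we also have $|T_n-W_n|\le\varepsilon_n/2$ with probability approaching 1. Since $W_n\sim F$, it follows that, uniformly in $t\in\mathbb R$,

$$F(q_--\varepsilon_n+t)-o(1)\ \le\ P(T_n\le\hat c_n+t)\ \le\ F(q_++\varepsilon_n+t)+o(1).$$

For $t=\varepsilon_n$, the lower bound is at least $1-\alpha-\eta-o(1)$. For $t=0$ and $\eta\le\delta$, Assumption 6 shows that the lower and upper bounds equal $1-\alpha-\eta+o(1)$ and $1-\alpha+\eta+o(1)$. Letting $n\to\infty$ and then $\eta\to0$ proves both conclusions. □
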